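# Approximating the $L^p$-Difference with Error Measured in $L^q$

Claude

*Autonomous unpublished manuscript*

For $p>2$, no small-space streaming algorithm approximates $\sum_i|a_i-b_i|^p$ with small relative error. Fong and Strauss observed that, for $p\le4$, one can still achieve error $\varepsilon(\sum_i|a_i-b_i|^{p/2})^2$. We ask what guarantees of this kind cost. Fix $0<q<p$, let $a,b\in\{0,\dots,M-1\}^n$, and allow error $\varepsilon\|a-b\|_q^p$ with success probability $2/3$. For $q\le2$ we give a one-pass algorithm using $O(\varepsilon^{-\theta}\log(M/\varepsilon)+\log n)$ bits, where
$$\theta=\max\Big(q,\ \frac{2q}{2p-q}\Big).$$
We prove that $\Omega(\varepsilon^{-\theta}\log M)$ bits are necessary when $\varepsilon$ is small, $M\ge\varepsilon^{-2}$ and $n\ge\varepsilon^{-\theta}\log M$. In this range the bounds agree up to a constant factor and the additive $\log n$. The exponent changes form at $p=1+q/2$.

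Under similar size conditions, we determine up to logarithmic factors the one-pass cost for $q>2$ and the cost with two or any constant number of additional passes for $q\le2$. The case $q=1$ gives the optimal dependence on $\varepsilon$ for additive approximation of Tsallis entropy of any fixed order above 1, in streams with deletions.

## 1 Introduction

Suppose two routers record traffic counts $\langle a_i\rangle$ and $\langle b_i\rangle$, and an operator wants to compare them using short sketches. Put $x=a-b$. The $L^p$-difference $\|x\|_p^p=\sum_i|x_i|^p$ with large $p$ is a natural statistic, since it responds to a few large changes. For $p>2$, however, approximating it with small relative error requires space polynomial in the number $n$ of counts [BJKS04].

Fong and Strauss [FS01, Section 3.6] proposed a weaker guarantee. For rational $p\in[2,4]$, they average on the order of $\varepsilon^{-2}$ estimators to get error $\varepsilon\|x\|_{p/2}^p$. Like relative error, this guarantee scales correctly and vanishes when $a=b$. It is most informative when the change is concentrated on a few indices, which is the situation a large $p$ is meant to detect.

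There is no need to tie the exponent in the error to the exponent being estimated. For $0<q<p$, call a random variable $Z$ a *$(p,q,\varepsilon)$-estimate* if
$$\Pr\Big(\big|Z-\|x\|_p^p\big|\le\varepsilon\|x\|_q^p\Big)\ge2/3.$$
How much space does such an estimate require? Our main answer is the following.

> Fix $0<q<p$ with $q\le2$, and put $\theta=\max(q,\,2q/(2p-q))$. For function values below $M$, a $(p,q,\varepsilon)$-estimate can be computed in one pass with $O(\varepsilon^{-\theta}\log(M/\varepsilon)+\log n)$ bits, including all stored randomness. If $\varepsilon$ is small, $M\ge\varepsilon^{-2}$ and $n\ge\varepsilon^{-\theta}\log M$, then every one-pass algorithm needs $\Omega(\varepsilon^{-\theta}\log M)$ bits.

### 1.1 Exponents other than 2

For $q<2$ we have $\theta<2$, so the error decreases faster with space than it does under averaging of independent copies. For the guarantee of [FS01], the optimal exponent is $p/2$.

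The table summarizes the dependence on $\varepsilon$ and $n$, omitting logarithms. The lower bounds need the size conditions in Theorems 4, 9 and 10.

| Range (always $q<p$) | One pass | Two passes |
|---|---|---|
| $q\le2,\ p\le1+q/2$ | $\varepsilon^{-2q/(2p-q)}$ | $\varepsilon^{-2q/(2p-q)}$ |
| $q\le2,\ p\ge1+q/2$ | $\varepsilon^{-q}$ | $\varepsilon^{-2q/(2p-q)}$ |
| $q>2$ | $n^{1-2/q}\varepsilon^{-2}$ | not determined here |

### 1.2 Organization

Section 2 fixes the model and recalls the tools we use. Section 3 gives the algorithms and lower bounds. Section 4 compares them with earlier work, treats entropy, and lists open problems.

## 2 Background

Throughout, $p$ and $q$ are fixed. The letters $c,C,\varepsilon_0$ and all implied constants denote positive numbers depending only on $p$ and $q$. Logarithms are to base 2. We assume $n,M\ge2$ and $0<\varepsilon<1/2$. We write $F(x)=\|x\|_p^p$, and use freely that $\|x\|_s\le\|x\|_t$ for $s\ge t>0$.

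### 2.1 Model of Computation

In the *function-value* model of [FS01], the numbers $a_i,b_i\in\{0,\dots,M-1\}$ arrive with their indices in arbitrary order. In the more general *non-grouped*, or turnstile, model, the stream consists of $(nM)^{O(1)}$ integer increments to coordinates of $x$. Each increment and each final coordinate has absolute value less than $M$.

Our algorithms work in the non-grouped model, and their space includes the random seeds. We do not charge for post-processing. Our lower bounds hold in the function-value model, even when randomness is free.

### 2.2 Norms, Point Queries and Indexing

**Lemma 1** ([KNW10]; [AMS96] for $q=2$). *For fixed $0<q\le2$, there is a linear sketch of $O(\log(nM))$ bits that, with probability at least $0.95$, yields $A$ with $\|x\|_q\le A\le2\|x\|_q$.*

**Lemma 2** (CountSketch [CCF04]). *Let $x_{-m}$ be $x$ with its $m$ entries of largest absolute value set to zero. There is a linear sketch with $O(m\log(n/\delta))$ counters and $O(\log(n/\delta))$ pairwise independent hash functions that, with probability at least $1-\delta$, yields $\hat x$ with $\|\hat x-x\|_\infty\le\|x_{-m}\|_2/\sqrt m$.*

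Lemma 2 is used only in Sections 3.6 and 3.7. The next lemma is the standard bound for augmented indexing.

**Lemma 3.** *Let $z$ be a uniformly random string of $N$ bits, let $\rho$ be independent public randomness, and let $\Pi$ be a message depending on both. Suppose each $z_i$ can be guessed with probability at least $3/5$ from $\Pi$, $\rho$ and $z_{i+1},\dots,z_N$. Then $\Pi$ has $\Omega(N)$ bits.*

**Proof.** We have $I(z;\Pi\mid\rho)=\sum_iI(z_i;\Pi\mid z_{>i},\rho)$. By Fano's inequality, each term is at least a positive absolute constant. □

## 3 The Algorithm

Our main result is the following.

**Theorem 4.** *Fix $0<q<p$ with $q\le2$, and let $\theta=\max(q,\,2q/(2p-q))$.*

1. *A $(p,q,\varepsilon)$-estimate can be computed in one pass using $O(\varepsilon^{-\theta}\log(M/\varepsilon)+\log n)$ bits.*
2. *If $\varepsilon\le\varepsilon_0$, $M\ge\varepsilon^{-2}$ and $n\ge\varepsilon^{-\theta}\log M$, every one-pass algorithm for this task uses $\Omega(\varepsilon^{-\theta}\log M)$ bits. For $p\ne1$ this remains true under the promise that $a_i\ge b_i$ for all $i$.*

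We assume $q\le2$ through Section 3.5.

### 3.1 Intuition

Normalize $\|x\|_q=1$. With $m$ counters, one can resolve a coordinate to within about $\tau=m^{-1/q}$. Two errors then appear unavoidable. A coordinate of size about 1, known to within $\tau$, contributes an error of about $\tau$. There may also be $m$ coordinates of size $\tau$, which we can count only to within $\sqrt m$. The total is
$$\tau+\sqrt m\,\tau^p=m^{-1/q}+m^{1/2-p/q}=\Theta(m^{-1/\theta}).$$

To reach this bound we must overcome two difficulties.

First, the usual sketches spend an extra logarithmic factor to identify the large coordinates. We never identify them. We hash the indices into $m$ buckets and estimate the contribution of each bucket. Occasionally several large coordinates share a bucket, and a constant failure probability there would be too costly. We therefore keep a sequence of tables, each smaller and less precise than the last but more reliable. For each bucket we use the most precise answer consistent with all the more reliable ones.

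Second, the bucket estimates are biased, and their errors could add up linearly. We attach random signs to the buckets so that the errors add in squares. This leaves a remainder involving half the buckets, which we estimate recursively. Since $p>q$, the remainders typically decay geometrically, so the later stages need fewer counters.

### 3.2 Construction of the Bucket Estimates

#### 3.2.1 Overview

For a map $h:[n]\to[m]$, put $F_u=\sum_{h(i)=u}|x_i|^p$. We call $\{i:h(i)=u\}$ *bucket* $u$.

**Lemma 5.** *Let $m$ be a power of two. There are a random map $h:[n]\to[m]$, a random linear sketch with $O(m)$ counters and coefficients in $\{-1,0,1\}$, and a decoder with the following property. Given the sketch and a fixed positive number $A\ge\|x\|_q$, the decoder returns $G_1,\dots,G_m$ such that*
$$E\Big[\sum_u(G_u-F_u)^2\Big]\le CA^{2p}m^{-2/\theta}.\tag{1}$$

The sketch does not depend on $A$. The rest of Section 3.2 proves this lemma.

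#### 3.2.2 The tables

**Definition 6.** Let $D=\lceil16p/q\rceil$, and let $h$ be uniform and $(D+1)$-wise independent. For each $j\ge1$ with $16^j<m$, *table* $j$ consists of $3Dj$ independent *rows*. Each row has three uniform, pairwise independent hash functions
$$g:[m]\to[m/8^j],\qquad\kappa:[n]\to[2^j],\qquad\sigma:[n]\to\{\pm1\},$$
chosen independently of one another and of $h$. The row keeps the counters
$$Y_{v,k}=\sum_{i:\ g(h(i))=v,\ \kappa(i)=k}\sigma(i)x_i.$$

The number of counters is at most $\sum_{j\ge1}3Dj\cdot2^jm/8^j=O(m)$.

Put $r=\min(1,p)$, so that $\|\cdot\|_p^r$ satisfies the triangle inequality. We first estimate $N_u=F_u^{r/p}$. The *reading* of a row for bucket $u$ is
$$\big\|(Y_{g(u),k})_{k\in[2^j]}\big\|_p^r.$$
Set
$$\tau=Am^{-1/q},\qquad t_j=4(32\cdot16^j)^{1/q}\tau,\qquad
\Psi_u=1+\sum_{h(i)=u}\min(1,|x_i|/\tau)^q.$$
The load $\Psi_u$ appears only in the analysis. A coordinate contributes at most 1 to it, however large the coordinate is.

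**Lemma 7.** *Fix $h$ and $u$, and suppose $2^j\ge8\Psi_u^2$. With probability at least $13/16$, a row of table $j$ gives a reading within $2t_j^r$ of $N_u$.*

**Proof.** Call a coordinate of bucket $u$ *large* if $|x_i|>\tau$. There are at most $\Psi_u$ large coordinates. The probability that $\kappa$ fails to separate them is at most $\Psi_u^2/2^{j+1}\le1/16$.

Let $y$ be the restriction of $x$ to all the other indices with $g(h(i))=g(u)$. These include the remaining indices of bucket $u$. Since $A^q=m\tau^q$,
$$E\|y\|_q^q\le\Psi_u\tau^q+8^jA^q/m\le2\cdot8^j\tau^q.$$
So, except with probability $1/16$,
$$\|y\|_2\le\|y\|_q\le(32\cdot8^j)^{1/q}\tau.$$

Let $e\in\mathbb R^{2^j}$ be the contribution of $y$ to the counters being read. For fixed $g$ and $\kappa$, we have $E_\sigma\|e\|_2^2=\|y\|_2^2$. Hence $\|e\|_2\le4\|y\|_2$ except with probability $1/16$.

Suppose none of these three failures occurs. Then $\|e\|_p\le2^{j/q}\|e\|_2\le t_j$. The large coordinates occupy distinct counters, so the reading is within $t_j^r$ of the value of $\|\cdot\|_p^r$ on the large coordinates. That value is within $\|y\|_q^r\le t_j^r$ of $N_u$. □

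#### 3.2.3 Combining the tables

Fix $u$. For each table $j$, let $I_j$ be the closed interval of radius $2t_j^r$ centered at the median of its readings. When $16^j\ge m$, put $I_j=[-2t_j^r,2t_j^r]$. These latter intervals always contain $N_u$, because $N_u\le A^r\le t_j^r$.

The decoder finds the least $j\ge1$ for which $[0,\infty)\cap\bigcap_{k\ge j}I_k$ is nonempty. It takes the least point $\hat N_u$ of this set and returns $G_u=\hat N_u^{p/r}$.

**Lemma 8.** *There is a random variable $T_u\ge1$ such that*
$$|\hat N_u-N_u|\le4(\tau T_u)^r\qquad\text{and}\qquad E[T_u^{2p}\mid h]\le C\Psi_u^D.$$

**Proof.** Let $J\ge1$ be least such that $N_u\in I_k$ for all $k\ge J$, and put $T_u=t_J/\tau$. The index chosen by the decoder is at most $J$. Thus both $\hat N_u$ and $N_u$ lie in $I_J$, which proves the first assertion.

By the choice of $D$, we have $T_u^{2p}\le C2^{DJ/2}$. Let $j_1$ be least with $2^{j_1}\ge8\Psi_u^2$. For $j\ge j_1$, Lemma 7 and Hoeffding's inequality give
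$$\Pr(N_u\notin I_j\mid h)\le\exp\big(-2(5/16)^2\cdot3Dj\big)\le2^{-3Dj/4}.$$
If there is no table $j$, this probability is zero. The event $J=j+1$ implies $N_u\notin I_j$, so
$$E[2^{DJ/2}\mid h]\le2^{Dj_1/2}+\sum_{j\ge j_1}2^{D(j+1)/2}\,2^{-3Dj/4}\le C\Psi_u^D.\qquad\square$$

#### 3.2.4 Expectation of the squared error

**Proof** (of Lemma 5). A sum of $D$-wise independent $[0,1]$-valued variables with total mean at most 1 has $D$-th moment at most $D^D$. To see this, expand the power and group the terms according to which indices coincide. Each of the at most $D^D$ patterns contributes at most 1.

The sum in $\Psi_u$ has mean at most $A^q/(m\tau^q)=1$. After conditioning on $h(i)$, the terms other than the $i$-th are still $D$-wise independent. Consequently
$$E[\Psi_u^D]\le C\qquad\text{and}\qquad E[\Psi_{h(i)}^D]\le C.$$
Write $Q_u=\sum_{h(i)=u}|x_i|^q$. By Lemma 8,
$$E\sum_uT_u^{2p}\le Cm,\qquad E\sum_uQ_uT_u^{2p}\le C\sum_i|x_i|^qE[\Psi_{h(i)}^D]\le CA^q.\tag{2}$$

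If $p\le1$, then $|G_u-F_u|\le4(\tau T_u)^p$. The left side of (1) is therefore at most $Cm\tau^{2p}=CA^{2p}m^{1-2p/q}$.

If $p>1$, the mean value theorem gives
$$(G_u-F_u)^2\le C\big(N_u^{2p-2}\tau^2+\tau^{2p}\big)T_u^{2p}.$$
When $N_u\le\tau$, the first term in parentheses is at most the second. Otherwise $\tau<N_u\le A$ and $N_u^q\le Q_u$, so
$$N_u^{2p-2}\le Q_u\max(A^{2p-2-q},\,\tau^{2p-2-q}).$$
By (2), the left side of (1) is at most
$$C\big(A^{2p-2}\tau^2+A^q\tau^{2p-q}+m\tau^{2p}\big)=CA^{2p}\big(m^{-2/q}+2m^{1-2p/q}\big).$$

Since $2/\theta=\min(2/q,\,2p/q-1)$, both cases give (1). □

### 3.3 Top Level Algorithm, Correctness

Figure 1 gives the algorithm, with parameters $m$ and $L$ chosen below. All its random choices are independent unless stated otherwise.

> **Fig. 1: Main algorithm**
>
> *Initialize.* Set up the sketch of Lemma 1. For $0\le\ell<L$, let $m_\ell$ be the least power of two that is at least $\max(1,m/(\ell+1)^2)$. Stage $\ell$ has a sketch from Lemma 5, with bucket map $h_\ell:[n]\to[m_\ell]$, and uniform, pairwise independent signs $s_\ell:[m_\ell]\to\{\pm1\}$.
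>
> *Process.* Send each update to the sketch of Lemma 1. Send an update of coordinate $i$ to stage $\ell$ exactly when $s_k(h_k(i))=-1$ for every $k<\ell$.
>
> *Report.* Obtain $A$ from Lemma 1. If $A=0$, output 0. Otherwise decode stage $\ell$ with the bound
> $$A_\ell=\big(40(\ell+1)^22^{-\ell}\big)^{1/q}A$$
> to obtain estimates $G_{\ell,u}$, and output
> $$Z=\sum_{\ell<L}2^\ell\sum_us_\ell(u)G_{\ell,u}.$$

**Proof** (of Theorem 4, part 1, correctness). Fix a value of $A$ for which Lemma 1 succeeds. We may assume $x\ne0$.

For $0\le\ell\le L$, let $x^{(\ell)}$ be the restriction of $x$ to the indices with $s_k(h_k(i))=-1$ for all $k<\ell$. Let $F_{\ell,u}$ be the contribution of bucket $u$ of stage $\ell$ to $F(x^{(\ell)})$. Then
$$F(x^{(\ell)})-2F(x^{(\ell+1)})=\sum_us_\ell(u)F_{\ell,u}.$$
Multiplying by $2^\ell$ and summing, we obtain
$$Z-F(x)=\sum_{\ell<L}2^\ell\Delta_\ell-2^LF(x^{(L)}),\qquad
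\Delta_\ell=\sum_us_\ell(u)(G_{\ell,u}-F_{\ell,u}).\tag{3}$$
The signs $s_\ell$ are independent of $x^{(\ell)}$ and of the sketch at stage $\ell$. Averaging over these signs alone gives
$$E_{s_\ell}[\Delta_\ell^2]=\sum_u(G_{\ell,u}-F_{\ell,u})^2.\tag{4}$$

Let $\mathcal E_\ell$ be the event $\|x^{(\ell)}\|_q\le A_\ell$. Since $E\|x^{(\ell)}\|_q^q=2^{-\ell}\|x\|_q^q$, Markov's inequality shows that $\mathcal E_0,\dots,\mathcal E_L$ all hold except with probability at most $\sum_{\ell\ge0}1/(40(\ell+1)^2)<0.05$.

By (4), Lemma 5 and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
E\sum_{\ell<L}2^\ell|\Delta_\ell|\mathbf 1_{\mathcal E_\ell}
&\le C\sum_{\ell<L}2^\ell A_\ell^p\,m_\ell^{-1/\theta}\\
&\le CA^pm^{-1/\theta}\sum_{\ell\ge0}(\ell+1)^{2p/q+2/\theta}\,2^{-\ell(p/q-1)}
\le CA^pm^{-1/\theta}.
\end{aligned}\tag{5}
$$
The series converges because $p>q$. For the same reason, some $L=O(\log m)$ satisfies $2^LA_L^p\le A^pm^{-1/\theta}$. On $\mathcal E_L$ this bounds the last term of (3).

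Apply Markov's inequality to (5), allowing failure probability $0.1$, and add the failure probability of Lemma 1. With probability at least $0.8$,
$$|Z-F(x)|\le Cm^{-1/\theta}\|x\|_q^p.$$
Taking $m$ to be a sufficiently large multiple of $\varepsilon^{-\theta}$ gives the required accuracy. ∎

### 3.4 Algorithm in the Sketch Model

All counters are linear in $x$. Two sites that share seeds can therefore sketch $a$ and $b$ separately. A third site subtracts the sketches and runs the reporting step.

### 3.5 Cost

#### 3.5.1 Upper bound

**Proof** (of Theorem 4, part 1, space). The stages use $O(\sum_\ell m_\ell)=O(m)$ counters. They have $O(\log^3m)$ rows in all, and hence $O(\log^3m)$ hash functions, each of constant independence.

It remains to make the word size independent of $n$. Run the sketch of Lemma 1 on the original stream, and put $W=2M\varepsilon^{-1/(p-q)}$. If $A>W$, output 0. When $A$ is correct this answer is valid, because $\|x\|_q>W/2$ implies
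$$F(x)\le M^{p-q}\|x\|_q^q\le\varepsilon\|x\|_q^p.$$

If $A$ is correct and $A\le W$, then $x$ has at most $W^q$ nonzero coordinates. So we precede the stages with a pairwise independent hash of the indices into a range of size $\Theta(W^{2q})$. With a suitable constant, this hash is injective on the support with probability at least $0.95$, and then it preserves all the norms.

In this case the final value of every counter is at most $MW^q$ in absolute value. We may thus keep the counters modulo $2\lceil MW^q\rceil+1$. Each counter and each seed within the stages now takes $O(\log(M/\varepsilon))$ bits. The initial hash and Lemma 1 take $O(\log(nM/\varepsilon))$ bits. The success probability is at least $0.75$. ∎

An update requires $O(\log^3(1/\varepsilon))$ hash evaluations and additions, together with one update to the sketch of Lemma 1.

#### 3.5.2 Lower bound

**Proof** (of Theorem 4, part 2). We use Lemma 3. Alice's string has $\Lambda=\lfloor\frac12\log M\rfloor$ blocks of $k$ bits, numbered $0,\dots,\Lambda-1$. She encodes block $\lambda$ as a vector $\alpha_\lambda$ and lets $a$ be the concatenation of the vectors $2^\lambda\alpha_\lambda$, padded with zeros. She runs the algorithm on $a$ and sends its memory to Bob.

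Bob wants bit $i$ of block $\lambda$ and knows all later blocks. He completes the stream with a vector $b$ defined block by block:

- In a block $\lambda'>\lambda$, he copies $a$.
- In a block $\lambda'<\lambda$, he uses $2^{\lambda'}\beta^0$, for a fixed vector $\beta^0$.
- In block $\lambda$, he uses $2^\lambda\beta^i$, for a vector $\beta^i$ that depends on $i$.

In both encodings below, each pair of entries of $\alpha_{\lambda'}-\beta^0$ is $(0,1)$ or $(1,0)$. Bob therefore knows exactly what the earlier blocks contribute to $F(x)$. They contribute $O(2^{\lambda q}k)$ to $\|x\|_q^q$. So, with probability at least $2/3$, he learns $F(\alpha_\lambda-\beta^i)$ to within
$$C\varepsilon\big(k+\|\alpha_\lambda-\beta^i\|_q^q\big)^{p/q}.\tag{6}$$

*Case $p\ge1+q/2$.* Here $\theta=q$ and $p>1$. Put $H=\lfloor c/\varepsilon\rfloor$ and $k=\lfloor H^q\rfloor$. Alice encodes a bit $z_j\in\{0,1\}$ as the pair $(H+z_j,\ H+1-z_j)$. Every entry of $\beta^0$ is $H$. To obtain $\beta^i$, change the first entry of pair $i$ of $\beta^0$ to 0.

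Pair $i$ of the difference is $(H+1,0)$ or $(H,1)$, according to $z_i$. Every other pair contributes exactly 1 to $F$. The two possible values of $F(\alpha_\lambda-\beta^i)$ thus differ by
$$(H+1)^p-H^p-1\ge(p-1)H^{p-1}.$$
The error (6) is at most $C\varepsilon H^p$. For small $c$ this is less than half the gap, and Bob recovers $z_i$.

*Case $p<1+q/2$.* Here $1/\theta=p/q-1/2$. Let $k$ be the largest odd integer at most $c\varepsilon^{-\theta}$, and put $K=200k$. We use the majority encoding of [JKS08]. Regard a block as $z\in\{\pm1\}^k$, and draw public, independent, uniform vectors $w^1,\dots,w^K\in\{\pm1\}^k$. Let $U_t\in\{0,1\}$ indicate that $\langle z,w^t\rangle>0$, and let $V_t$ indicate that $w^t_i=1$.

Alice's vector consists of the pairs $(1+U_t,\ 2-U_t)$, and every entry of $\beta^0$ is 1. Let $d=|\{t:U_t\ne V_t\}|$.

- If $p\ne1$, let $\beta^i$ consist of the pairs $(V_t,\ 1-V_t)$. Then $F(\alpha_\lambda-\beta^i)=2K+(2^p-2)d$.
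- If $p=1$, use the pairs $(1+V_t,\ 2-V_t)$. Then $F(\alpha_\lambda-\beta^i)=2d$.

By (6), Bob learns $d$ to within $C\varepsilon k^{p/q}$, which is at most $\sqrt k$ for small $c$.

Given $z$, the variable $d$ is binomial with mean $K(1-z_i\mu)/2$, where
$$\mu=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}.$$
By Chebyshev's inequality, $d$ is within $K\mu/4$ of its mean except with probability $4/(K\mu^2)\le1/25$. Since $\sqrt k<K\mu/4$, comparing the estimate with $K/2$ reveals $z_i$ with probability at least $2/3-1/25>3/5$.

In both cases $k=\Theta(\varepsilon^{-\theta})$. For small $c$ and $\varepsilon_0$, the hypotheses on $n$ and $M$ ensure that the vectors fit in $\{0,\dots,M-1\}^n$. Also $a\ge b$ unless $p=1$. Lemma 3 gives the bound $\Omega(k\Lambda)$. ∎

### 3.6 Top Level Algorithm, $q>2$

**Theorem 9.** *Fix $2<q<p$. Suppose $n^{-1/q}\le\varepsilon\le\varepsilon_0$ and $M>2n^{1/q}$. A $(p,q,\varepsilon)$-estimate can be computed in one pass with $n^{1-2/q}\varepsilon^{-2}\log^{O(1)}(nM)$ bits, and every one-pass algorithm needs $\Omega(n^{1-2/q}\varepsilon^{-2})$ bits.*

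**Proof.** *Upper bound.* Modify Figure 1 as follows. Make every index its own bucket, and use the sketch of Lemma 2, with parameters $m$ and $\delta=1/(100L)$, at every stage. Take $L=\lceil\log n\rceil+5$, so that $x^{(L)}=0$ with probability at least $31/32$. Define $A$, $A_\ell$ and $\mathcal E_\ell$ with 2 in place of $q$.

Put $\tau_\ell=A_\ell/\sqrt m$, and let $\hat x$ be the estimate of $x^{(\ell)}$. Set $G_{\ell,i}=|\hat x_i|^p$ if $|\hat x_i|>2\tau_\ell$, and $G_{\ell,i}=0$ otherwise.

Let $\mathcal E'_\ell$ be the event that $\mathcal E_\ell$ holds and the sketch at stage $\ell$ succeeds. On this event, a retained coordinate has $|x_i^{(\ell)}|>\tau_\ell$, and a discarded one has $|x_i^{(\ell)}|\le3\tau_\ell$. In either case
$$|G_{\ell,i}-F_{\ell,i}|\le C\tau_\ell|x_i^{(\ell)}|^{p-1}.$$
Since $2p-2>q$, equation (4) gives $E[\Delta_\ell^2\mathbf 1_{\mathcal E'_\ell}]\le C\tau_\ell^2\,2^{-\ell}\|x\|_q^{2p-2}$.

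By (3) and Markov's inequality, with probability at least $2/3$ the error is at most $CL^2\|x\|_2\|x\|_q^{p-1}/\sqrt m$. As $\|x\|_2\le n^{1/2-1/q}\|x\|_q$, it suffices to take $m=O(L^4n^{1-2/q}\varepsilon^{-2})$.

*Lower bound.* Put $H=\lceil n^{1/q}\rceil$ and $B=\lceil3(2^p+5)\varepsilon H\rceil$. Then $B\le H$ and $B=O(\varepsilon H)$. Independently for each $i$, choose $b_i$ uniformly from $\{0,\dots,B-1\}$, and then choose $a_i$ uniformly from $\{b_i,b_i+1\}$. Let $\Pi$ be the memory after reading $a$, and let $\rho$ be the algorithm's randomness. Write $P_{i,t}$ for the law of $(\Pi,\rho,(b_j)_{j\ne i})$ given $a_i=t$.

From a sample of this law, we can finish the stream using the values $b_j$ for $j\ne i$ and the value $H$ at index $i$. Then $\|x\|_q\le2H$, and $F(x)$ equals $(H-t)^p$ plus a $\mathrm{Binomial}(n-1,1/2)$ variable. With probability at least $0.99$, that variable differs from its mean by at most
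$$5\sqrt n\le5H^{p-1}\le5\varepsilon H^p.$$
On the other hand,
$$H^p-(H-B)^p\ge BH^{p-1}\ge3(2^p+5)\varepsilon H^p.$$
Thus we can distinguish $t=0$ from $t=B$ with probability at least $0.65$ in each case. The total variation distance between $P_{i,0}$ and $P_{i,B}$ is therefore at least $0.3$.

We use two facts about the Hellinger metric $\mathrm{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$ (see [BJKS04]). Total variation distance is at most $\sqrt2\,\mathrm{hel}(P,Q)$. If a fair bit selects $P$ or $Q$, then a sample carries at least $\mathrm{hel}^2(P,Q)$ bits of information about that bit. With the triangle and Cauchy–Schwarz inequalities, these give
$$I(a_i;\Pi\mid b,\rho)\ge\frac1B\sum_{t<B}\mathrm{hel}^2(P_{i,t},P_{i,t+1})\ge\frac{\mathrm{hel}^2(P_{i,0},P_{i,B})}{B^2}\ge\frac c{B^2}.$$
The $a_i$ are independent given $b$ and $\rho$, so $I(a;\Pi\mid b,\rho)\ge cn/B^2=\Omega(n^{1-2/q}\varepsilon^{-2})$. ∎

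### 3.7 Top Level Algorithm, Two Passes

A second pass can measure the large coordinates exactly. This removes the first of the two errors in Section 3.1.

**Theorem 10.** *Fix $0<q<p$ with $q\le2$, and put $\theta'=2q/(2p-q)$. Two passes and $\varepsilon^{-\theta'}\log^{O(1)}(nM/\varepsilon)$ bits suffice for a $(p,q,\varepsilon)$-estimate. If $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-\theta'}$, any algorithm with a constant number of passes needs $\Omega(\varepsilon^{-\theta'})$ bits.*

**Proof.** Again use singleton buckets and Lemma 2 with $\delta=1/(100L)$, but keep $A$, $A_\ell$ and $\mathcal E_\ell$ as in Section 3.3.

For any vector $y$, the entries of $y_{-m}$ are at most $\|y\|_qm^{-1/q}$ in absolute value. Hence $\|y_{-m}\|_2/\sqrt m\le\|y\|_qm^{-1/q}$. So, on $\mathcal E_\ell$, a successful sketch has error at most $\tau_\ell=A_\ell m^{-1/q}$.

After the first pass, list the indices whose estimates at stage $\ell$ exceed $2\tau_\ell$ in absolute value. Abort if a list has more than $m$ indices. When $\mathcal E_\ell$ holds and the sketch succeeds, this does not happen, and the list includes every $i$ with $|x_i^{(\ell)}|>3\tau_\ell$.

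In the second pass, compute $G_{\ell,i}=F_{\ell,i}$ exactly for the listed indices. Set $G_{\ell,i}=0$ for the others. Then
$$\sum_i(G_{\ell,i}-F_{\ell,i})^2\le(3\tau_\ell)^{2p-q}A_\ell^q\le CA_\ell^{2p}m^{-2/\theta'}.$$
The argument of Section 3.3 now applies with $\theta'$ in place of $\theta$.

For the lower bound, take $a,b\in\{0,1\}^k$ with $k=\lfloor c\varepsilon^{-\theta'}\rfloor$. Then $F(x)$ is their Hamming distance, and the allowed error is at most $\varepsilon k^{p/q}<\sqrt k$. Distinguishing distance at most $k/2-\sqrt k$ from distance at least $k/2+\sqrt k$ with probability $2/3$ requires $\Omega(k)$ bits of communication, in any number of rounds [CR12]. ∎

For the guarantee of [FS01], where $q=p/2$ and $2\le p\le4$, a second pass thus lowers the exponent from $p/2$ to $2/3$.

## 4 Discussion

### 4.1 Relationship with Previous Work

Fong and Strauss [FS01] treated $q=p/2$ with $2\le p\le4$. They conjectured that their method extends to all $p$, without specifying the error. Our results delimit the possible guarantees. Error $\varepsilon\|x\|_2^p$ is attainable for every real $p>2$ with $O(\varepsilon^{-2})$ counters. Error $\varepsilon\|x\|_{p/2}^p$ requires space polynomial in $n$ as soon as $p>4$.

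Most later work concerns relative error, which is the boundary case $q=p$. For $p\le2$, the optimal dependence on $\varepsilon$ is then $\varepsilon^{-2}$ [KNW10]. For $p>2$, the one-pass cost is $n^{1-2/p}\varepsilon^{-2}$ up to logarithms; see [G15, WZ21, WXZ26]. Theorem 9 is the analogous statement for $2<q<p$ and uses familiar techniques. Woodruff and Zhou [WZ21] showed that a second pass improves the dependence on $\varepsilon$ for relative error when $p>2$.

For $q<p$, the Count-Min sketch [CM05] handles $p=2$, $q=1$ on nonnegative vectors with $O(1/\varepsilon)$ counters. For general $q\le2$, one can sum the $p$-th powers of the large entries returned by Lemma 2. Bounding the errors term by term gives $O(\varepsilon^{-q/\min(1,p-q)}\log n)$ counters. When $q<2$ and $p<1+q$, our exponent $\theta$ is strictly smaller than both this exponent and 2. When $p\ge1+q$, Theorem 4 removes the factor $\log n$ and shows that what remains is optimal. We know of no earlier determination of $\theta$.

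The recursion (3) is the recursive sketch of Braverman and Ostrovsky [BO13], which developed from [IW05]; we apply it to buckets. Shrinking the sketches along such a recursion appears in [BKSV14, G15], and bucketing for moment estimation appears in [KNPW11]. Sequences of shrinking tables are used in sparse recovery [GLPS12]. Intersecting confidence intervals is Lepski's method [L90], used across confidence levels in [DLLO16]. The new algorithmic ingredient is Lemma 5, which attains (1) with $O(m)$ counters and without identifying any coordinate.

In the lower bounds, the geometrically scaled blocks follow [KNW10], and the Hellinger argument follows [BJKS04]. Magnifying a small entry by adding a large one is a device used in [G12, WZ21].

### 4.2 Entropy

Let $x$ be nonnegative and nonzero. The Tsallis entropy of order $p>1$ of the distribution $x/\|x\|_1$ is
$$\frac{1-\|x\|_p^p/\|x\|_1^p}{p-1}.$$
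For $1<p\le2$, Harvey, Nelson and Onak [HNO08] approximate it additively using relative-error moment estimates, at a cost proportional to $\varepsilon^{-2}$.

**Corollary 11.** *Fix $p>1$. Let $\theta=2/(2p-1)$ if $p\le3/2$, and let $\theta=1$ otherwise. In a stream with deletions, the Tsallis entropy of order $p$ can be approximated to within $\pm\varepsilon$, with probability $2/3$, in one pass using $O(\varepsilon^{-\theta}\log(M/\varepsilon)+\log n)$ bits. If $\varepsilon\le\varepsilon_0$, $M\ge\varepsilon^{-2}$ and $n\ge\varepsilon^{-\theta}\log M$, then $\Omega(\varepsilon^{-\theta}\log M)$ bits are necessary.*

**Proof.** One counter gives $\|x\|_1$ exactly. Given this value, the task is equivalent to computing a $(p,1,(p-1)\varepsilon)$-estimate, so Theorem 4 gives the upper bound.

The instances in Section 3.5.2 are nonnegative and nonzero. Bob knows $\|x\|_1$, since each of Alice's pairs has a fixed sum. The same reduction therefore applies, after adjusting $c$. ∎

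### 4.3 Open Problems

Our guarantee holds with constant probability, and the estimator is not unbiased. Correctness of the mean is a feature emphasized in [FS01]. Can one obtain an unbiased estimator with standard deviation $\varepsilon\|x\|_q^p$ in the space of Theorem 4?

Our constants grow as $p$ approaches $q$, and we have not determined the cost uniformly in this limit. The logarithmic factors in Theorems 9 and 10 also remain open, as does the optimal dependence on the failure probability.
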